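# Limits of exact cut sharing for multistage stochastic linear programs with additive lag-one dependency

Claude

*Autonomous unpublished manuscript*

**Abstract**

Infanger and Morton showed that, under a linear lag-one model for the right-hand side, a cut can be recalled at any scenario from a vector whose length does not depend on the horizon $T$. We ask how long this vector must be under the model $b_t=f(b_{t-1})+\eta_t$ in $\mathbb R^m$. The map $f$ is continuous and time-invariant, its range has nonempty interior, and recall must be exact for every program and every finitely supported noise law. We prove that the length is at least exponential in $T$ unless $f$ is a *cascade*: a block triangular map whose blocks, after polynomial changes of variables, are affine given the earlier blocks. For semialgebraic $f$ this yields a gap. The length is $O(T^{m(m-1)/2})$ for polynomial cascades, with best possible exponent, and at least exponential otherwise. If $f$ is polynomial and not a cascade, the exponential bound already holds for a generic newsvendor problem with two outcomes per stage. There it applies to every finite pool of cuts that is exact on an open set of scenarios and has intercepts linear in the stored vector. A four-stage example shows that no bound of this kind exists for lag-one transition matrices.

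*Keywords:* Stochastic programming; Cut sharing; Nonlinear autoregression; Lower bounds

## 1. Introduction

Nested decomposition [2] and its sampling-based descendants [9,14] approximate the recourse functions of a multistage stochastic linear program from below by cuts. A sampled path rarely returns to a node it has visited, so the sampling-based methods depend on using a cut at scenarios other than the one that produced it. With dependent data, the cut must first be corrected.

Infanger and Morton [12] gave the correction in closed form for linear autoregressive right-hand sides. Under a lag-one model in $\mathbb R^m$, it takes $m$ extra numbers per cut, whatever the horizon and the number of outcomes per stage. They remarked that their method handles a nonlinear model with additive noise for three stages but not in general. They also handled lag-one transition matrices up to the third stage. They did not prove that either restriction is unavoidable.

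Later work enlarged the class of tractable models. De Queiroz and Morton [5] treat aggregated forecasts. Guigues [10] admits nonlinear models under assumptions that preserve convexity. Füllner and Rebennack [8] obtain closed form nonlinear corrections for log-linear autoregressions. Other processes are commonly replaced by a finite Markov chain; see Löhndorf and Shapiro [13] and the review [9]. These results give sufficient conditions. We know of no earlier lower bound on the size of a correction term.

The purpose of this paper is to give such bounds. We consider exact sharing under a time-invariant lag-one model with additive, unrestricted noise, whose continuous regression map has a range with nonempty interior. Our main result is that subexponential storage forces the model to be a cascade of conditionally linear blocks. Conversely, polynomial cascades need only polynomial storage. Among semialgebraic models of this type, which include the continuous piecewise linear, polynomial and rational ones, this identifies exactly those to which the method of [12] extends with polynomial storage.

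The proofs study the span of the multistep forecasts, which systems theory calls the observation space. Sontag [16] relates its finite dimensionality to state-affine realizations, and Iacob et al. [11] construct finite-dimensional embeddings of feedforward polynomial systems. Our concern is the rate at which this space grows when it need not be finite-dimensional. That rate is governed by the degrees of compositions of one map with translations. For the iterates of a single map, Urech [17] and Cantat and Xie [4] give sublinear lower bounds on unbounded degree sequences. Edo and Lewis [6] study groups generated by a polynomial automorphism and the affine maps. In our setting, the translations supplied by the noise produce a gap between polynomial and exponential growth.

Section 2 defines the storage requirement, and Section 3 expresses it as a dimension. Section 4 treats the scalar case and then proves the main theorem. Section 5 proves the bound for binary trees. Transition matrices are considered in Section 6, and Section 7 is a summary.

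## 2. Problem statement

The $T$-stage program SLP-T minimizes $c_1x_1+H_1(x_1,b_1)$ subject to $A_1x_1=d_1$, $x_1\ge0$. Here $b_1$ is given, $H_T\equiv0$, and for $t=2,\dots,T$,

$$H_{t-1}(x_{t-1},b_{t-1})=E\min_{x_t\ge0}\{c_tx_t+H_t(x_t,b_t):\ A_tx_t=d_t+C_tb_t+B_tx_{t-1}\},$$

$$b_t=f(b_{t-1})+\eta_t. \tag{1}$$

The vectors $\mathrm{vec}(\eta_t,c_t,d_t,A_t,B_t,C_t)$ are interstage independent with finite support, and all subproblems have finite optimal values. The terms $d_t$ and $C_t$ allow rows that are not driven by (1). Through Section 5 we assume $T\ge3$ and

$$f:\mathbb R^m\to\mathbb R^m\ \text{is continuous and its range has nonempty interior.} \tag{2}$$

For $f(b)=Rb$, this says that $R$ is nonsingular.

Let $\sigma$ index the outcomes of stage $t+1$, with probabilities $p^\sigma$. Suppose the subproblem for $\sigma$ carries valid cuts with gradient matrix $\vec G^\sigma$ and intercept vector $\vec g^{\,\sigma}(b_{t+1})$. A pair $(\pi^\sigma,\alpha^\sigma)$ is dual feasible if $\alpha^\sigma$ is a probability vector and $\pi^\sigma A^\sigma-\alpha^\sigma\vec G^\sigma\le c^\sigma$. These conditions do not involve $b_t$. By weak duality, as in [12, Proposition 1], such pairs give a cut $\theta_t\ge Gx_t+g(b_t)$ that is valid at every scenario, where $G=\sum_\sigma p^\sigma\pi^\sigma B^\sigma$ and

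$$g(b)=\sum_\sigma p^\sigma\Big[\pi^\sigma\big(d^\sigma+C^\sigma(f(b)+\eta^\sigma)\big)+\alpha^\sigma\vec g^{\,\sigma}(f(b)+\eta^\sigma)\Big]. \tag{3}$$

The terms in $\alpha^\sigma$ are absent when $t=T-1$.

Evaluating (3) requires a recursion through the scenario tree. A *closed form* avoids it by writing

$$g(b)=g^{\rm ind}+\nu\,\phi(b), \tag{4}$$

where $g^{\rm ind}\in\mathbb R$ and the row vector $\nu\in\mathbb R^S$ are stored with the cut, and $\phi:\mathbb R^m\to\mathbb R^S$ is common to all cuts.

The *storage requirement* $S_f(T)$ is the least $S$ for which one map $\phi$ puts in the form (4) all second stage intercepts of all $T$-stage programs obeying (1). It is $\infty$ if there is no such map. No regularity is required of $\phi$. The results of [12] give $S_f(3)\le m$ for every $f$, and $S_f(T)\le m$ for linear $f$.

## 3. The space of cut intercepts

Write $\tau_a(b)=b+a$. A *path map of length* $j\ge0$ is a composition

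$$F=\tau_{a_j}\circ f\circ\tau_{a_{j-1}}\circ\cdots\circ f\circ\tau_{a_0}.$$

Let $W_k$ be the span of the functions $\ell\circ F$, where $\ell:\mathbb R^m\to\mathbb R$ is affine and $F$ has length at most $k$. These spaces increase with $k$, are translation invariant, and satisfy $W_k\circ f\subset W_{k+1}$.

An *exponential polynomial* is a finite sum of terms $e^{\lambda b}p(b)$, with $\lambda$ a complex row vector and $p$ a complex polynomial. Part (ii) below is a local version of a classical theorem on translation invariant spaces [1]. Part (iii) shows that Lipschitz nonlinear recall formulas cannot improve on (4).

**Proposition 1.** *Assume* (1) *and* (2), *and let* $W=W_{T-3}$.

(i) *The second stage intercepts of $T$-stage programs are exactly the functions in $W\circ f$. Each is generated by optimal multipliers in some program.*

(ii) *$S_f(T)=\dim W-1$. If this is finite, then $W$ consists of exponential polynomials and is closed under differentiation.*

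(iii) *Let $\Psi:\mathbb R^n\times\mathbb R^m\to\mathbb R$ be locally Lipschitz in its first argument. If every intercept in* (i) *equals $\Psi(\nu,\cdot)$ for some $\nu$, then $n\ge S_f(T)+1$.*

**Proof.** (i) Backward induction in (3) puts the stage $t$ intercepts in $W_{T-1-t}\circ f$.

Conversely, any $g\in W\circ f$ is a finite sum $\sum_i\ell_i(b_{t_i})$, where $3\le t_i\le T$ and $b_{t_i}$ is computed from $b_2$ along a noise path $(\eta^i_3,\dots,\eta^i_{t_i})$. Choose noise laws that give path $i$ a positive probability $p_i$. Introduce variables

$$y^i_3=\mathbf 1\{\eta_3=\eta_3^i\},\qquad y^i_t=\mathbf 1\{\eta_t=\eta^i_t\}\,y^i_{t-1}\quad(3<t\le t_i).$$

At stage $t_i$ charge $z^i/p_i$, where

$$z^i\ge0,\qquad z^i\ge\ell_i(b_{t_i})+M(2y^i_{t_i}-1).$$

Fix a second stage scenario. For large $M$, the last right-hand side is positive at the descendant reached by path $i$ and negative at all other stage $t_i$ descendants. The optimal multiplier of this row is therefore $1/p_i$ at that node and $0$ at the others. No other rows involve the process. One forward and backward pass through the subtree thus returns $g$ plus a constant, and a fixed charge at stage 3 removes the constant.

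(ii) By (i), $S_f(T)=\dim(W\circ f)-1$. If $W\circ f$ is infinite-dimensional, so is $W$. Otherwise let $O$ be an open ball in the range of $f$. Then $V=W|_O$ is finite-dimensional, hence closed under uniform limits.

A mollification of $w\in W$ is a locally uniform limit of linear combinations of translates of $w$, so its restriction lies in $V$. The smooth elements of $V$ therefore form a dense subspace, which must be all of $V$. By translation, every $w\in W$ is smooth. Taking limits of difference quotients gives $\partial_iV\subset V$.

Let $q_i$ be the characteristic polynomial of $\partial_i$ on $V$. Then $q_i(\partial_i)w=0$ on $O$ for all $w\in W$, and by translation this holds everywhere. Solving these $m$ equations one variable at a time shows that $w$ is an exponential polynomial. In particular $w$ is analytic, so $w\mapsto w\circ f$ is injective and $\dim W=\dim(W\circ f)$. Closure of $W$ under differentiation again follows from difference quotients.

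(iii) If $n\le S_f(T)$, there are $n+1$ points at which the functions in $W\circ f$ take arbitrary prescribed values. Evaluating $\Psi$ at these points gives a locally Lipschitz map from $\mathbb R^n$ onto $\mathbb R^{n+1}$, which is impossible. □

When $W_k$ is finite-dimensional, its complexification splits into the joint generalized eigenspaces of the $\partial_i$:

$$W_k^{\mathbb C}=\bigoplus_\lambda e^{\lambda b}P_{k,\lambda}. \tag{5}$$

Each $P_{k,\lambda}$ is a space of polynomials closed under differentiation. We call $\lambda$ a *frequency* of $W_k$ if $P_{k,\lambda}\ne0$. Equivalently, $e^{\lambda b}\in W_k^{\mathbb C}$.

**Lemma 2.** *If $W_{k+1}$ is finite-dimensional and $\lambda$ is a frequency of $W_k$, then $\lambda f(b)=\lambda'b+\mathrm{const}$ for a frequency $\lambda'$ of $W_{k+1}$.*

**Proof.** The components of $f$ and the function $e^{\lambda f}$ lie in $W^{\mathbb C}_{k+1}$, so they are exponential polynomials. Hence $\lambda f$ is entire and $\operatorname{Re}\lambda f(z)\le C(1+|z|)$ on $\mathbb C^m$. The Borel–Carathéodory inequality, applied on complex lines through the origin, shows that $\lambda f$ is affine. Then $e^{\lambda f}$ is a nonzero multiple of $e^{\lambda'b}$. □

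## 4. Cut storage under additive lag-one dependency

### 4.1. Illustration: The scalar case

For $m=1$, assumption (2) says that $f$ is continuous and nonconstant.

**Theorem 3.** *Assume* (1) *and* (2) *with $m=1$. Then $S_f(3)=1$, and $S_f(4)$ is finite if and only if $f$ is an exponential polynomial. For $T\ge5$, $S_f(T)$ is finite if and only if $f$ is a polynomial. If $f$ is a polynomial of degree $d$, then $S_f(T)=d^{\,T-3}$ for all $T\ge3$.*

**Proof.** The space $W_0$ has dimension two, and $W_1$ is spanned by $W_0$ and the translates of $f$. Proposition 1 gives the first two claims.

Suppose $W_2$ is finite-dimensional. If $W_1$ had a nonzero frequency, Lemma 2 would make $f$ affine, and then $W_1=W_0$ would have none. So $f$ is a polynomial.

For a polynomial of degree $d$, the space $W_k$ contains the $k$th iterate and its derivatives, and nothing of higher degree. It therefore consists of all polynomials of degree at most $d^k$. □

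For example, the censored model $f(b)=\max\{0,b/2\}$ has no closed form with four stages. The model $f(b)=\sin b$ has one with four stages but not with five.

### 4.2. The vector case

In higher dimension, one component may drive another nonlinearly without feedback. Call a polynomial map with a polynomial inverse an *automorphism*.

We call $f$ a *cascade* if, after an invertible linear change of coordinates, $b$ splits into blocks $b^i\in\mathbb R^{m_i}$, $i=1,\dots,r$, and there are automorphisms $\psi_i$ of $\mathbb R^{m_i}$ such that

$$\psi_i\big(f^i(b)+\eta^i\big)=R_i(b^1,\dots,b^{i-1},\eta^i)\,\psi_i(b^i)+a_i(b^1,\dots,b^{i-1},\eta^i) \tag{6}$$

for all $b$ and $\eta$, with matrix-valued $R_i$ and vector-valued $a_i$. Thus $\psi_i(b^i_t)$ follows a linear lag-one model once the noise and the earlier blocks are given. A *polynomial cascade* is a cascade for which $f$ is polynomial.

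**Theorem 4.** *Assume* (1) *and* (2).

(i) *Unless $f$ is a cascade whose components are exponential polynomials, there is $\rho>1$ such that $S_f(T)\ge\rho^T$ for all large $T$.*

(ii) *If $f$ is a polynomial cascade, then $S_f(T)=O(T^{m(m-1)/2})$. For every $m$, some polynomial cascade attains this order.*

The constants depend on $f$.

The maps $\psi_i$ cannot be dropped from (6). Let $\psi(u,v)=(u,v+u^2)$, let $R$ exchange the two coordinates, and put $f=\psi^{-1}\circ R\circ\psi$. Since $\psi\circ\tau_\eta\circ\psi^{-1}$ is affine, $f$ is a cascade with one block. Yet $f$ is not affine, and its Jacobians at $(0,0)$ and $(0,1)$ have no common eigenvector.

The proof of (i) removes one block at a time. Lemma 5 is used to locate the block, and Lemma 6 linearizes it.

Constants, including zero, are given degree $0$. For a polynomial curve $\gamma:\mathbb R\to\mathbb R^m$ and a subspace $Z$, let $\deg_Z\gamma$ be the degree of the image of $\gamma$ in $\mathbb R^m/Z$. We write $\partial_u$ for the derivative in direction $u$.

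**Lemma 5.** *Let $P\ne0$ be a space of complex polynomials on $\mathbb R^m$ that is closed under differentiation, and let*

$$Z=\{u\in\mathbb R^m:\ \partial_u^NP=0\ \text{for some }N\}.$$

*Then $Z$ is a subspace, and one $N$ serves for all $u\in Z$. For every integer $M\ge1$ there is a finite set $P'\subset P$ such that*

$$\max_{p\in P'}\deg(p\circ\gamma)\ge M\deg_Z\gamma\quad\text{for every polynomial curve }\gamma.$$

**Proof.** The first assertion holds because the operators $\partial_u$ commute and depend linearly on $u$.

The pairing $\langle a,p\rangle=(a(\partial)p)(0)$ identifies $\mathbb C[[\zeta_1,\dots,\zeta_m]]$ with the full dual of the space of polynomials. Hence $P=I^\perp$, where $I=P^\perp$. Closure under differentiation makes $I$ an ideal.

Fix $u\notin Z$. No power of the linear form $\zeta u$ lies in $I$, since $(\zeta u)^N\in I$ would make all derivatives of $\partial_u^Np$ vanish at $0$ for every $p\in P$. The Nullstellensatz for formal power series [15] then gives a formal arc $\lambda(z)=\sum_{j\ge1}\lambda_jz^j$, with complex row vectors $\lambda_j$, such that

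$$a(\lambda(z))=0\ \text{ for all }a\in I,\qquad\lambda(z)u\ne0.$$

(To obtain it, take a prime containing $I$ that is maximal among those omitting $\zeta u$. The quotient is a one-dimensional complete local domain, and its normalization is $\mathbb C[[z]]$.)

Expand $e^{\lambda(z)b}=\sum_np_n(b)z^n$. Since $\sum_n\langle a,p_n\rangle z^n=a(\lambda(z))$, every $p_n$ lies in $I^\perp=P$.

Choose $J$ so that $\lambda_1,\dots,\lambda_J$ span all the $\lambda_j$. Given $\gamma$, put $\delta=\max_j\deg(\lambda_j\gamma)$. We claim that

$$\max_{MJ\le n<MJ+J}\deg(p_n\circ\gamma)\ge M\delta. \tag{7}$$

We may assume $\delta\ge1$. Let $\mu=\max_j\deg(\lambda_j\gamma)/j$, so that $\mu\ge\delta/J$. The coefficientwise limit

$$q(z)=\lim_{s\to\infty}\lambda(zs^{-\mu})\gamma(s)$$

exists, is nonzero, and has no constant term. It is a polynomial of degree at most $J$, because $\deg(\lambda_j\gamma)\le\delta<j\mu$ for $j>J$.

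Write $e^{q(z)}=\sum_ne_nz^n$. Then $s^{-n\mu}p_n(\gamma(s))\to e_n$. The identity $(e^q)'=q'e^q$ expresses each $e_n$ linearly in the preceding $J$ coefficients. As $e^q$ is not a polynomial, no $J$ consecutive coefficients vanish. Some $n$ in the range of (7) therefore has $\deg(p_n\circ\gamma)=n\mu\ge M\delta$, as claimed.

Such an arc exists for every $u\notin Z$. By induction on dimension, we can choose finitely many arcs so that the common real kernel of all their coefficients lies in $Z$. For each $\gamma$ with $\deg_Z\gamma>0$, one of these arcs has $\delta\ge\deg_Z\gamma$. Let $P'$ consist of the constant $1$ and the polynomials in (7) for these arcs. □

The next proof adapts the classical argument that a primitive group with a nontrivial abelian normal subgroup acts affinely.

**Lemma 6.** *Let $Q$ be a finite-dimensional, translation invariant space of real polynomials on $\mathbb R^n$ that contains the affine functions. Let $\Gamma$ be the group of automorphisms $h$ with $Q\circ h=Q$. Suppose that only $0$ and $\mathbb R^n$ are invariant under all Jacobians $Dh(u)$, $h\in\Gamma$, $u\in\mathbb R^n$. Then there is an automorphism $\psi$ such that $\psi\circ h\circ\psi^{-1}$ is affine for every $h\in\Gamma$.*

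**Proof.** Let $\mathfrak g$ be the Lie algebra of polynomial vector fields $X$ with $XQ\subset Q$. It contains the $\partial_i$. It is finite-dimensional because the components $Xu_i$ lie in $Q$. The group $\Gamma$ contains the translations and acts on $\mathfrak g$ by the Lie algebra automorphisms $X\mapsto h_*X$.

If $\mathfrak g$ were semisimple, Weyl's complete reducibility theorem would give an invariant complement to the constants in $Q$. This contradicts $\partial_1u_1=1$. So the radical of $\mathfrak g$ is nonzero. The last nonzero term $\mathfrak a$ of its derived series is abelian and $\Gamma$-invariant.

The spaces $\mathfrak a(u)=\{X(u):X\in\mathfrak a\}$ satisfy $Dh(u)\mathfrak a(u)=\mathfrak a(h(u))$. Taking $h$ to be a translation shows that they do not depend on $u$. By hypothesis they all equal $\mathbb R^n$.

Choose $X_1,\dots,X_n\in\mathfrak a$ that are independent at $0$. Near $0$, any $X\in\mathfrak a$ equals $\sum_ic_iX_i$ for some functions $c_i$. These are constant because $[X_j,X]=0$ for all $j$. Hence the $X_i$ form a basis of $\mathfrak a$.

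Let $\Theta(u)$ be the matrix with columns $X_i(u)$. Translation invariance gives $\Theta(u+a)=\Theta(u)C(a)$ for matrices $C(a)$. Comparing the terms of top degree in $u$ in the determinants gives $\det C(a)=1$. So $\det\Theta$ is a nonzero constant, and the rows of $\Theta^{-1}$ are polynomial one-forms. They are closed because the $X_i$ commute. Integrating them gives a polynomial map $\psi$ with $X_i\psi_j=\delta_{ij}$.

For $h\in\Gamma$, the function $X_i(\psi_j\circ h)=((h_*X_i)\psi_j)\circ h$ is constant, since $h_*X_i\in\mathfrak a$. Thus $\psi\circ h$ is an affine function of $\psi$.

It remains to invert $\psi$. A common eigenvector of the $X_i$ in $Q^{\mathbb C}$, with eigenvalues $\mu_i$, is a multiple of $\exp(\sum_i\mu_i\psi_i)$. This is a polynomial only if all $\mu_i=0$. So the $X_i$ are nilpotent on $Q$. In the local coordinates $\psi$ we have $X_i=\partial/\partial\psi_i$, and therefore each $u_j$ is a polynomial in $\psi$ near $0$, hence everywhere. This gives a polynomial map $\chi$ with $\chi\circ\psi=\mathrm{id}$. Then $\psi\circ\chi=\mathrm{id}$ on the range of $\psi$, which is open, and so everywhere. □

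**Proof of Theorem 4.** (i) Suppose that no such $\rho$ exists. Since $S_f$ is nondecreasing, all $W_k$ are finite-dimensional, and the components of $f$ are exponential polynomials. We show by induction on $m$ that $f$ is a cascade. Let $W_\infty=\bigcup_kW_k$.

*Step 1: raising the degree of a curve.* Let $L$ be the common real kernel of the frequencies of all the $W_k$. By Lemma 2, $f$ maps each coset of $L$ into a coset of $L$. Also $L\ne0$. Otherwise Lemma 2 would make $f$ affine, the only frequency would be $0$, and $L$ would be $\mathbb R^m$.

Call a polynomial curve *admissible* if it lies in a coset of $L$. Each exponential in (5) is a nonzero constant along such a curve. Hence path maps send admissible curves to admissible curves.

Apply Lemma 5 to $P=\sum_{k,\lambda}P_{k,\lambda}$, and put $U=Z\cap L$. Then

$$\partial_u^NW_\infty=0\quad\text{for all }u\in U. \tag{8}$$

Given $M$, choose $k(M)\ge1$ with $P'\subset\sum_\lambda P_{k(M),\lambda}$. For admissible $\gamma$ and $p\in P'$, the polynomial $p\circ\gamma$ is a linear combination of functions $\ell\circ F\circ\gamma$ with $F$ of length at most $k(M)$. Moreover $\deg_Z\gamma=\deg_U\gamma$. So every admissible $\gamma$ has a path map $F$ of length at most $k(M)$ with

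$$\deg(F\circ\gamma)\ge M\deg_U\gamma. \tag{9}$$

*Step 2: $U\ne0$.* Suppose $U=0$. Start from a line with direction $u\in L\setminus\{0\}$, and apply (9) $n$ times with $M=2$. Some $w\in W_{nk(2)}$ then has degree at least $2^n$ on this line. The functions $\partial_u^jw$, $0\le j\le2^n$, are linearly independent. Thus $S_f(nk(2)+3)\ge2^n$ for all $n$, contrary to our supposition.

*Step 3: $f$ respects the cosets of $U$.* Let $\gamma(s)=b+su$ with $u\in U$. By (8), $\deg(F\circ f\circ\gamma)<N$ for every path map $F$. Applying (9) to $f\circ\gamma$ with $M=N$ gives $\deg_U(f\circ\gamma)=0$. Therefore

$$f(b+U)\subset f(b)+U\quad\text{for all }b. \tag{10}$$

Equivalently, $Df(b)U\subset U$ for all $b$. Replace $U$ by a minimal nonzero subspace of $U$ satisfying (10). Property (8) is retained.

In linear coordinates $b=(v,u)$ with $u\in U$, we have

$$f(v,u)=(\bar f(v),f_v(u)).$$

If $U=\mathbb R^m$, the variable $v$ is absent. Otherwise $\bar f$ satisfies (2), and its spaces $W_k$ embed in those of $f$. By induction, $\bar f$ is a cascade.

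*Step 4: the last block.* Let $Q=\{w(v,\cdot):w\in W_\infty\}$. By translation invariance, $Q$ does not depend on $v$ and is itself translation invariant. It contains the affine functions and the components of each $f_v$. By (8), it consists of polynomials of degree less than $N$. The identity $w(\bar f(v),f_v(u))=(w\circ f)(v,u)$ shows that $Q\circ f_v\subset Q$.

By (2) and Sard's theorem, the analytic function $\det Df$ is not identically zero. So the range of $f_v$ has nonempty interior for a dense set of $v$. For these $v$, the map $q\mapsto q\circ f_v$ is injective on $Q$, hence bijective. Thus $f_v$ has a polynomial left inverse. It is also a right inverse on the range of $f_v$, and so everywhere. Hence $f_v$ belongs to the group $\Gamma$ of Lemma 6.

A subspace of $U$ that is invariant under the Jacobians of $\Gamma$ is invariant under $Df(v,u)$ for these $v$, and by continuity for all $v$. By minimality it is $0$ or $U$. Lemma 6 now gives $\psi$ such that $\psi\circ\tau_\eta\circ f_v\circ\psi^{-1}$ is affine for all $\eta\in U$ and a dense set of $v$. By continuity this holds for all $v$. This is (6) for the last block.

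(ii) If $f$ is polynomial, so are $R_i$ and $a_i$, as one sees by substituting $b^i=\psi_i^{-1}(z)$ in (6). Let $D_{ij}(k)$ be the largest degree in $b^j$ of $\psi_i(F^i(b))$, over path maps $F$ of length at most $k$. It vanishes for $j>i$. By (6), there is a constant $C$ with

$$D_{ij}(k+1)\le D_{ij}(k)+C\sum_{l<i}D_{lj}(k).$$

Induction on $i$ gives $D_{ij}(k)=O(k^{i-j})$ for $j\le i$. The elements of $W_k$ therefore have degree $O(k^{r-j})$ in $b^j$. Hence $\dim W_k=O(k^e)$, where

$$e=\sum_j(r-j)m_j\le\sum_{j<i}m_jm_i\le m(m-1)/2.$$

For sharpness, take scalar blocks and $f(b)=(b^1,\,b^1b^2,\,\dots,\,b^{m-1}b^m)$. The last component of the $k$th iterate is the monomial $\prod_j(b^j)^{\binom{k}{m-j}}$. Its derivatives span a space of dimension $\prod_j\big(1+\binom{k}{m-j}\big)$, which is of order $k^{m(m-1)/2}$. □

**Corollary 7.** *Assume* (1) *and* (2), *with $f$ semialgebraic. If $f$ is a polynomial cascade, then $S_f(T)=O(T^{m(m-1)/2})$. Otherwise $S_f(T)\ge\rho^T$ for some $\rho>1$ and all large $T$.*

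**Proof.** A semialgebraic exponential polynomial is an entire algebraic function, and hence a polynomial. Apply Theorem 4. □

We do not classify the cascades that contain exponentials, and both kinds of growth occur among them. For $f(u,v)=(u/2,\,v+e^u)$, the space $W_k$ is spanned by $1,u,v$ and $e^{u/2^j}$, $0\le j<k$, so $S_f(T)=T-1$. For $f(u,v)=(u/2,\,(1+e^u)v)$, it contains $\prod_{j<k}(1+e^{u/2^j})$, which has $2^k$ frequencies.

## 5. Lower bounds on binary scenario trees

The definition of $S_f(T)$ asks one map $\phi$ to serve all programs and to reproduce the cuts (3). One might hope to do better on a small program with few outcomes per stage, by fitting $\phi$ to that program or by using other valid cuts. For polynomial models we show that the requirement remains exponential.

Let $O$ be a nonempty open set of scenarios. An *$S$-term representation* on $O$ of a recourse function $H(x,b)$, with scalar $x$, is an identity

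$$H(x,b)=\max_{i\in\mathcal I}\{G_i(b)x+g_i^{\rm ind}+\nu_i\phi(b)\},\qquad x\in\mathbb R,\ b\in O, \tag{11}$$

where $\mathcal I$ is finite and $\phi:O\to\mathbb R^S$. The functions $G_i$ and $\phi$ are arbitrary, and everything in (11) may depend on the program.

Consider the following *newsvendor program*. A quantity $x$ is fixed at stage 2 and carried to stage $T$, where the shortfall $\max\{0,\ell b_T-x\}$ is paid for a given row vector $\ell$. Each $\eta_t$ takes two equally likely values $\eta^0_t,\eta^1_t$. Its second stage recourse function is

$$H(x,b)=\sum_\omega p^\omega\max\{0,q_\omega(b)-x\}, \tag{12}$$

where $q_\omega(b)$ is the value of $\ell b_T$ along the noise path $\omega$ from $b_2=b$. If $f$ is linear, then $H$ has an $m$-term representation with $\phi(b)=b$.

**Theorem 8.** *Let $f$ be a polynomial map that satisfies* (2) *and is not a cascade. There is $\rho>1$ such that the following holds for all large $T$ and Lebesgue almost every choice of $\ell$ and $(\eta^0_t,\eta^1_t)_{t=3}^T$. Every $S$-term representation of* (12), *on any nonempty open set, has $S\ge\rho^T$.*

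In particular, the noise may be arbitrarily small. The proof uses three lemmas.

**Lemma 9.** *Let $H$ be a finite sum of the form* (12), *with $p^\omega>0$ and with the $q_\omega$ real analytic on a connected open set containing $O$. Every $S$-term representation on $O$ has $S+1\ge\dim\operatorname{span}(\{1\}\cup\{q_\omega\})$.*

**Proof.** Merge identical functions $q_\omega$. The remaining ones take distinct values at some point of $O$. After shrinking $O$ and relabeling, there are constants $x_j$ with

$$q_1(b)>x_1>q_2(b)>\dots>q_n(b)>x_n\quad\text{on }O.$$

The function $H(\cdot,b)$ is affine near $x_j$. A term of (11) that attains the maximum at $(x_j,b)$ must coincide with this affine piece, so its intercept is $\sum_{l\le j}p^lq_l(b)$.

For each $b$, select one such term for each $j$. There are finitely many selections, so one of them is used on a set $O'$ that is not null. On $O'$, all the $q_j$ lie in the span of $1$ and the components of $\phi$. Linearly independent analytic functions remain independent on $O'$, which proves the bound. □

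For a nonzero space $V$ of polynomials, let $\mu(V)$ be the least degree of a nonzero element. The next lemma shows that two outcomes suffice to double the dimension. Its proof is an elementary case of Borel's fixed point argument [3].

**Lemma 10.** *Let $V$ be a space of real polynomials with $\dim V=n\ge1$ and $\mu(V)>n$. There is $a\in\mathbb R^m$ such that $V'=V+V\circ\tau_a$ satisfies $\dim V'=2n$ and $\mu(V')\ge\mu(V)-n$.*

**Proof.** Put $D=\mu(V)-n-1\ge0$. Let $Y$ be the space of polynomials of degree at most the largest degree in $V$, modulo those of degree at most $D$. Translations act on $Y$, and the image $\bar V$ of $V$ has dimension $n$. Let $\mathcal C$ be the closure of the set of translates of $\bar V$ in the Grassmannian of $n$-dimensional subspaces of $Y$.

Translate $\bar V$ by $s$ times the first unit vector, and let $s\to\infty$. The limit exists because the Plücker coordinates are polynomials in $s$. It lies in $\mathcal C$ and is invariant under translations in that direction. Repeat this with the other unit vectors, each time starting from the previous limit. Translations commute, so the earlier invariances persist. We obtain $V_*\in\mathcal C$ that is invariant under all translations, and hence under differentiation.

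An element of $V_*$ of degree $e>D$ has derivatives of degrees $e,e-1,\dots,D+1$, and these are independent in $Y$. So $e\le D+n<\mu(V)$, and therefore $\bar V\cap V_*=0$.

Meeting $\bar V$ trivially is an open condition, so some translate $\bar V\circ\tau_a$ also satisfies it. Then $V'$ has dimension $2n$ and injects into $Y$, which gives $\mu(V')\ge D+1$. □

**Lemma 11.** *If $f$ is polynomial and satisfies* (2), *there is $c\ge1$ such that $\deg p\le c\deg(p\circ f)$ for every polynomial $p$.*

**Proof.** The components of $f$ are algebraically independent. So each coordinate of $b$ is a root of a nonzero univariate polynomial whose coefficients are polynomials in $f(b)$. Let $c\ge1$ bound the degrees of these coefficients. By Chevalley's theorem [7], $f(\mathbb C^m)$ contains the complement of the zero set of a nonzero polynomial $a$.

Let $p\ne0$. Choose $y\in\mathbb C^m$ at which the top homogeneous parts of $p$, of $a$, and of the $m$ leading coefficients are all nonzero. For large $s$, there is $b(s)$ with $f(b(s))=sy$. The leading coefficients are bounded away from zero at $sy$, so Cauchy's bound on roots gives $|b(s)|=O(s^c)$. Thus $p(sy)=(p\circ f)(b(s))=O(s^{c\deg(p\circ f)})$, while $|p(sy)|$ is of exact order $s^{\deg p}$. □

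**Proof of Theorem 8.** Let $D_k\ge1$ be the largest degree of a path map of length $k$. Since $D_{k+j}\le D_kD_j$, the limit $\beta=\lim_kD_k^{1/k}$ exists and $D_k\ge\beta^k$. Also $\dim W_k\le(1+\max_{j\le k}D_j)^m$, so Theorem 4 gives $\beta>1$.

With $c$ from Lemma 11, put

$$j=\left\lfloor\frac{(T-2)\log\beta}{\log\beta+\log 4c}\right\rfloor,\qquad k=T-2-j.$$

Then $\beta^k\ge(4c)^j$. We use the last $k$ stages to produce one polynomial of high degree, and the preceding $j$ stages to double the dimension $j$ times.

Choose $\ell$, and values $\eta^0_t=\eta^1_t$ for $t>j+2$, so that $\ell b_T=p(b_{j+2})$ with $\deg p\ge(4c)^j$. Let $V_0=\mathbb Rp$. We construct spaces

$$V_{i+1}=(V_i+V_i\circ\tau_{a_i})\circ f,\qquad i=0,\dots,j-1,$$

such that $\dim V_i=2^i$ and $\mu(V_i)\ge2^j(2c)^{j-i}$. These properties hold for $i=0$. If they hold for some $i<j$, then $\mu(V_i)\ge2\dim V_i$. Lemma 10 supplies $a_i$ that doubles the dimension and at most halves $\mu$. Composition with $f$ is injective, and by Lemma 11 it divides $\mu$ by at most $c$. So the properties hold for $i+1$.

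Give stage $j+2-i$ the outcomes $0$ and $a_i$. The functions $q_\omega$ then span $V_j$, which has dimension $2^j$ and contains no nonzero constant. Together with $1$, they have rank $2^j+1$.

The coefficients of the $q_\omega$ are polynomials in $\ell$ and the outcomes. A minor of order $2^j+1$ that is nonzero for our choice is therefore nonzero almost everywhere. Lemma 9 gives $S\ge2^j$, and $j$ grows linearly in $T$. □

## 6. Interstage dependency of the transition matrices

Suppose the right-hand sides are interstage independent and $B_3$ depends linearly on $B_2$. The correction in [12, Section 6.2] then changes only the cut gradient, which corresponds to $S=0$ in (11). If the dependency lasts one stage longer, no bound in terms of the subproblem dimensions is possible.

**Proposition 12.** *For every $K\ge1$ there is a four-stage program with the following properties. Its subproblem dimensions do not depend on $K$. One entry $\beta_t$ of $B_t$ obeys $\beta_t=\beta_{t-1}+\tilde\eta_t$ for $t=3,4$, and all other data are deterministic. Every $S$-term representation of its second stage recourse function, on a nonempty open set of values $\beta_2>0$, has $S\ge K$.*

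**Proof.** Let $\tilde\eta_3$ be uniform on $\{1,\dots,K\}$, and let $\tilde\eta_4=0$. In $B_2$ and $B_3$, let the random entry multiply a variable fixed at zero.

Stage 2 passes on a stock $x$. Stage 3 chooses $y\ge0$ and pays $\max\{0,y-x\}$. Stage 4 pays $\max\{0,1-\beta_4y\}$. Since $\beta_4=\beta_3>1$, the choice $y=1/\beta_3$ is optimal. Hence

$$H_2(x,\beta_2)=\frac1K\sum_{\sigma=1}^K\max\Big\{0,\frac1{\beta_2+\sigma}-x\Big\}.$$

The $K$ fractions have distinct poles, so they and the constant $1$ are linearly independent. Lemma 9 applies. □

## 7. Summary

For time-invariant additive lag-one models satisfying (2), exact cut sharing with subexponential storage requires a cascade of conditionally linear blocks. For semialgebraic models, polynomial cascades are exactly the cases with polynomial storage, and nothing lies between order $T^{m(m-1)/2}$ and exponential growth. For polynomial models that are not cascades, the exponential requirement already appears in a newsvendor problem with two outcomes per stage. For lag-one transition matrices, the restriction to three stages in [12] cannot be removed within representations of the form (11) of bounded length.

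These bounds concern exact sharing and do not rule out compact approximate corrections. We have not classified cascades containing exponentials, time-varying maps, maps whose range has empty interior, or models whose noise is confined to a subspace, as happens with higher order lags.
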